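\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}[section]
  \newtheorem{lemma}[theorem]{Lemma}
  \newtheorem{corollary}[theorem]{Corollary}
  \newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
  \newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
  \newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Sharp moduli of continuity for the Bregman relaxation]
{Sharp moduli of continuity for the \\ Bregman relaxation of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite space, the optimal transport problem relaxed by a Bregman divergence
from the product of the marginals has a minimizer that is continuous in the marginals.
For each generator $f$ with a positive, continuous second derivative on $(0,1]$
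and each number $N\geq4$ of points, we find the modulus of continuity
that is uniform in the cost and the relaxation parameter,
up to factors depending on $f$ and $N$.
A single $4\times4$ cost matrix gives the lower bound for all such $f$.
The modulus can tend to zero arbitrarily slowly,
and the best H\"older exponent common to the generators with concave derivative is $1/4$.
We also characterize Lipschitz continuity.
For power functions, we obtain the sharp dependence on $N$ and on a relaxation parameter in $(0,1]$.
\end{abstract}
\maketitle

\section{Introduction}
Let $x,y\in\mathbb{R}^N$ be probability vectors, and let $\Pi(x,y)$ be the set of their
\emph{couplings}, the nonnegative matrices with row sums $x$ and column sums $y$.
For a cost matrix $C\in M_N(\mathbb{R})$, a parameter $\gamma>0$
and a strictly convex function $f$ on $[0,1]$, consider the problem of minimizing
\begin{equation}\label{problem}
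\langle C,\Pi\rangle+\gamma\,\mathcal{D}_f(\Pi,x\otimes y)
\end{equation}
over $\Pi=(\pi_{ij})\in\Pi(x,y)$, where $\langle C,\Pi\rangle:=\sum_{i,j}c_{ij}\pi_{ij}$ and
\[
\mathcal{D}_f(\Pi,x\otimes y):=\sum_{x_iy_j>0}
\big(f(\pi_{ij})-f(x_iy_j)-f'(x_iy_j)(\pi_{ij}-x_iy_j)\big)
\]
is the \emph{Bregman divergence} generated by $f$.
The choice $f(r)=r\log r$ gives the Kullback--Leibler relaxation used by Cuturi~\cite{Cu}.
Other generators were considered by Dessein, Papadakis and Rouas~\cite{DPR},
and the formulation with the base point $x\otimes y$ is that of Takatsu~\cite{Ta}.
She proved that the minimizer is jointly continuous in $(\gamma,x,y)$,
even where $\gamma$ or some of the masses vanish.
By compactness, it has a modulus of continuity in $(x,y)$ that does not deteriorate as $\gamma\downarrow0$.
The purpose of this paper is to decide how good this modulus can be.

One might expect a Lipschitz estimate, since the solution set of a linear program
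is Lipschitz in the right-hand side of its constraints~\cite{MS}.
On general spaces, quantitative stability in Wasserstein distances
is known for the Kullback--Leibler divergence~\cite{DDD,EN}
and for a class of Csisz\'ar divergences~\cite{BEZ},
with constants that blow up as $\gamma\downarrow0$.
These results do not cover the other Bregman divergences,
because only the multiples of the Kullback--Leibler divergence belong to both families~\cite{JCNVW}.
The quantitative theory of \eqref{problem} by Morikuni, Sakakibara and Takatsu~\cite{MST}
concerns the rate as $\gamma\downarrow0$ for fixed marginals.
When the marginals vary, the term $f'(x_iy_j)$ acts as a second cost that varies with them,
and we shall see that it can destroy any prescribed modulus.

We always assume that $f$ is \emph{admissible}, meaning that
\[
f\in C([0,1])\cap C^2((0,1])\qquad\text{and}\qquad f''>0\ \text{ on }(0,1].
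\]
Let $\omega_N(\delta)$ be the largest change of an entry of the minimizer,
over all $C$ and $\gamma$, when the marginals move by at most $\delta\in(0,1]$ in total variation.
After preparations in Section~2, we prove in Section~3 that, for $N\geq4$,
$\omega_N$ is comparable to an explicit function defined from $f'$ alone,
with constants depending on $f$ and $N$ (Theorem~\ref{main}).
The lower bound comes from the limit $\gamma\downarrow0$ for one matrix $C_\ast\in M_4(\mathbb{R})$,
which does not depend on $f$.
It follows that Takatsu's theorem holds with no modulus common to all $f$,
not even in the class for which \cite{MST} gives exponential convergence in $\gamma$.
If $f'$ is concave, then $\omega_N(\delta)=o(\delta^{1/4})$ for each $N$,
and nothing better holds throughout this class (Theorem~\ref{slow}).

In Section~4, we show that a Lipschitz estimate uniform in $C$ and $\gamma$ holds for $N\geq4$
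if and only if there is a constant $K$ with
\begin{equation}\label{L}
\min\{a,r\}\,f''(a)\leq K\,rf''(r)\qquad\text{for }0<r\leq1\text{ and }r^2\leq a\leq1.
\end{equation}
The Lipschitz constant is then bounded independently of $N$ (Theorem~\ref{lip}).
Section~5 treats $f''(r)=r^{q-2}$.
For $N\geq3$, a fixed $\gamma\in(0,1]$ and costs with $|c_{ij}|\leq1$,
the worst modulus is, up to factors depending only on $q$,
\begin{equation}\label{law}
\Omega_q(N,\gamma,\delta):=
\begin{cases}
\min\big\{1,\ \gamma^{-1/2}\delta,\ N(\delta/N)^{1/(2-q)}\big\}&\text{if }0<q<1,\\
\delta&\text{if }1\leq q\leq2,\\
\delta^{1/(q-1)}&\text{if }q>2
\end{cases}
\end{equation}
(Theorem~\ref{power}).
Thus the uniformly Lipschitz power relaxations are exactly those
between the Kullback--Leibler one and the quadratic one.

\section{Couplings and cycles}
Let $N\geq2$, and let $\mathcal{P}_N$ be the set of probability vectors in $\mathbb{R}^N$.
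A vector or a matrix is \emph{positive} if all its entries are,
and $\|\cdot\|_\infty$ denotes the largest absolute value of an entry.
We put $f'(0):=\lim_{r\downarrow0}f'(r)\in[-\infty,\infty)$.
Convexity and continuity of $f$ give $rf'(r)\to0$ as $r\downarrow0$.

For $\gamma>0$, let $P^\gamma_C(x,y)$ be the minimizer of \eqref{problem}.
Let $P^0_C(x,y)$ be the minimizer of $\mathcal{D}_f(\cdot,x\otimes y)$
among the couplings of least cost $\langle C,\cdot\rangle$.
Both are unique by strict convexity. We use two results of Takatsu.

\begin{proposition}[{\cite[Theorem~3.11, Lemma~3.7]{Ta}}]\label{known}
Fix $C\in M_N(\mathbb{R})$.
\begin{enumerate}
\item If $(x^n,y^n)\to(x,y)$ and $0<\gamma_n\to\gamma\in[0,\infty)$,
then $P_C^{\gamma_n}(x^n,y^n)\to P^\gamma_C(x,y)$.
\item If $f'(0)=-\infty$, $\gamma>0$ and $x,y$ are positive,
then $P^\gamma_C(x,y)=(p_{ij})$ is positive, and
$c_{ij}+\gamma(f'(p_{ij})-f'(x_iy_j))$ is the sum of a function of $i$ and a function of $j$.
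\end{enumerate}
\end{proposition}

\begin{definition}
The \emph{distance} between $(x,y)$ and $(x',y')$ in $\mathcal{P}_N\times\mathcal{P}_N$ is
$\frac12\|x-x'\|_1+\frac12\|y-y'\|_1$.
For $\gamma\geq0$ and $\delta>0$, let $\omega^\gamma_C(\delta)$ be the supremum of
$\|P^\gamma_C(x',y')-P^\gamma_C(x,y)\|_\infty$ over pairs at distance at most $\delta$. Set
\[
\omega_N^\gamma(\delta):=\sup_{C\in M_N(\mathbb{R}),\ \|C\|_\infty\leq1}\omega^\gamma_C(\delta),
\qquad
\omega_N(\delta):=\sup_{\gamma>0}\omega^\gamma_N(\delta).
\]
\end{definition}

Scaling $(C,\gamma)$ and Proposition~\ref{known}(1) show that
$\omega^\gamma_C\leq\omega_N$ for all $C\in M_N(\mathbb{R})$ and $\gamma\geq0$.
By the same proposition, upper bounds need only be proved for $\gamma>0$ and positive marginals.
Adding points of mass zero shows that $\omega_N^\gamma$ and $\omega_N$ are nondecreasing in $N$.
Each of the three moduli $\omega$ is nondecreasing in $\delta$ and satisfies
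\begin{equation}\label{basic}
\omega(k\delta)\leq k\,\omega(\delta)\quad\text{for }k\in\mathbb{N},
\qquad
\omega(\delta)\geq\delta\quad\text{for }\delta\leq1.
\end{equation}
The first inequality follows by subdividing a segment.
For the second, take $y=y'=(1,0,\dots,0)$, so that the first column of a coupling equals its first marginal.

Whenever two pairs of marginals are compared, we write
\[
P:=P^\gamma_C(x,y),\quad P':=P^\gamma_C(x',y'),\quad a_{ij}:=x_iy_j,\quad a'_{ij}:=x'_iy'_j.
\]
Since $p_{ij}\leq\min\{x_i,y_j\}$, we have $p_{ij}^2\leq a_{ij}$.

We regard $R\in M_N(\mathbb{R})$ as a flow between the rows and the columns.
An entry $e=(i,j)$ carries the amount $|r_e|$,
from row $i$ to column $j$ if $r_e>0$ and backwards if $r_e<0$.
By flow decomposition \cite[Theorem~3.5]{AMO},
this flow is a positive combination of at most $N^2$ simple directed cycles
and of simple directed paths, where the weights of the paths add up to
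\[
\mu(R):=\frac12\sum_i\Big|\sum_jr_{ij}\Big|+\frac12\sum_j\Big|\sum_ir_{ij}\Big|.
\]
Note that $\mu(P'-P)$ is the distance between the marginals.
Comparing two optimal flows along the cycles of their difference is a classical method;
see Granot and Veinott~\cite{GV}. Here it takes the following form.

\begin{lemma}\label{cycle}
Let $\gamma>0$ and let $x,y,x',y'$ be positive.
If $\Gamma$ is a directed cycle of $P'-P$ and $\sigma_e:=\sgn(p'_e-p_e)$, then
\[
\sum_{e\in\Gamma}|f'(p'_e)-f'(p_e)|\leq\sum_{e\in\Gamma}\sigma_e\big(f'(a'_e)-f'(a_e)\big).
\]
\end{lemma}
\begin{proof}
All terms are finite by Proposition~\ref{known}(2).
Let $S$ be the matrix with entries $\sigma_e$ on $\Gamma$ and $0$ elsewhere.
For small $\varepsilon>0$, we have $P+\varepsilon S\in\Pi(x,y)$ and $P'-\varepsilon S\in\Pi(x',y')$.
Minimality gives
\[
\sum_{e\in\Gamma}\sigma_e\big\{c_e+\gamma(f'(p'_e)-f'(a'_e))\big\}\leq0
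\leq\sum_{e\in\Gamma}\sigma_e\big\{c_e+\gamma(f'(p_e)-f'(a_e))\big\}.
\]
The assertion follows by subtraction, as $f'$ is increasing.
\end{proof}

For bounds that are sharp in $N$, we move one marginal at a time.
In the setting of Lemma~\ref{cycle}, assume $y'=y$ and put $\delta_i:=|x'_i-x_i|$.
We call $(i,j)$ \emph{driven} if $p'_{ij}-p_{ij}$ is nonzero, has the sign of $x'_i-x_i$, and
\begin{equation}\label{driven}
|f'(p'_{ij})-f'(p_{ij})|\leq|f'(x'_iy_j)-f'(x_iy_j)|.
\end{equation}
Let $J_i$ be the sum of $|p'_{ij}-p_{ij}|$ over the driven entries of row $i$.
The mean value theorem gives
\begin{equation}\label{mvt}
J_i\leq\delta_i\sum_{j:\ (i,j)\text{ driven}}y_j\frac{f''(\zeta_{ij})}{f''(\xi_{ij})},
\end{equation}
where $\zeta_{ij}$ lies between $a_{ij}$ and $a'_{ij}$, and $\xi_{ij}>0$ lies between $p_{ij}$ and $p'_{ij}$.
As $x'\to x$, we have $\zeta_{ij}\to a_{ij}$ and $\xi_{ij}\to p_{ij}$.

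\begin{lemma}\label{reduce}
In this situation, put $d:=\frac12\sum_i\delta_i$.
\begin{enumerate}
\item We have $\|P'-P\|_\infty\leq d+\sum_iJ_i$.
\item Let $\lambda\geq1$. Suppose that, for all $C$ with $\|C\|_\infty\leq1$, all positive $x,y$ and all $i$,
we have $J_i\leq(\lambda+o(1))\delta_i$ as $x'\to x$.
Then $\omega^\gamma_N(\delta)\leq(2\lambda-1)\delta$ for all $\delta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{cycle}, every directed cycle of $P'-P$ contains a driven entry.
Let $R$ be obtained from $P'-P$ by replacing the driven entries with $0$.
Then $R$ has no directed cycle, so that
\[
\|R\|_\infty\leq\mu(R)\leq\frac12\sum_i\big(|\delta_i-J_i|+J_i\big)
=\frac12\sum_i\max\{\delta_i,\,2J_i-\delta_i\}.
\]
A driven entry of row $i$ has absolute value at most $J_i$. This proves (1).

Since $\delta_i\leq d$, the hypothesis of (2) gives
$\|P'-P\|_\infty\leq(2\lambda-1+o(1))d$ as $x'\to x$.
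This holds at every point of the convex set of positive vectors in $\mathcal{P}_N$,
so $P^\gamma_C(\cdot,y)$ is $(2\lambda-1)$-Lipschitz there.
Transposing $C$ gives the same bound in the second marginal.
\end{proof}

Our lower bounds use cycles of length four.
For a rectangle $\{i,k\}\times\{j,l\}$ of entries, write $\square v:=v_{ij}+v_{kl}-v_{il}-v_{kj}$.

\begin{lemma}\label{realize}
Let $\gamma>0$, let $Q\in\Pi(x,y)$ be positive, and define $c_{ij}:=\gamma(f'(x_iy_j)-f'(q_{ij}))$.
Then $P=Q$. On every rectangle on which $P'$ is positive,
\[
\square\big(f'(p')-f'(p)\big)=\square\big(f'(a')-f'(a)\big).
\]
\end{lemma}
\begin{proof}
The gradient of \eqref{problem} vanishes at $Q$.
Varying $P'$ in both directions around the rectangle gives
$\square\{c+\gamma(f'(p')-f'(a'))\}=0$.
\end{proof}

\section{Modulus of continuity}
Two quantities compete in Lemma~\ref{cycle}:
the change of $f'(x_iy_j)$, and the distance an entry must travel to produce the same change of $f'$.

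\begin{definition}
For $r\in(0,1/2]$ and $\delta\in(0,1]$, set
\begin{align*}
B_f(r,\delta)&:=\max\big\{f'(s't)-f'(st)\bigm|s,s',t\in[2r,1],\ 0\leq s'-s\leq\delta\big\},\\
\theta_f(\delta)&:=\sup\big\{h\bigm|0<h\leq r\leq1/2,\ f'(r)-f'(r-h)\leq B_f(r,\delta)\big\}.
\end{align*}
We also define
\[
C_\ast:=\begin{pmatrix}0&0&0&1\\0&0&0&1\\0&1&1&1\\1&0&1&0\end{pmatrix}.
\]
\end{definition}

The choice $s=t=1/4$, $s'=(1+\delta)/4$, $r=s't$ shows that $\theta_f(\delta)\geq\delta/16$.
Moreover, for $k\in\mathbb{N}$ and $0\leq\xi<\xi+h\leq r\leq1/2$,
\begin{equation}\label{split}
f'(\xi+h)-f'(\xi)\leq kB_f(r,\delta)\quad\Longrightarrow\quad h\leq k\,\theta_f(\delta).
\end{equation}
Indeed, $f'$ increases by at most $B_f(r,\delta)$ on one of $k$ equal parts of $[\xi,\xi+h]$,
and $B_f(\cdot,\delta)$ is nonincreasing.

\begin{theorem}\label{main}
Let $f$ be admissible, and let $m$ and $M$ be the minimum and the maximum of $f''$ on $[1/256,1]$.
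For $N\geq4$ and $\delta\in(0,1]$,
\[
\frac{m}{100M}\,\theta_f(\delta)\leq\omega^0_{C_\ast}(\delta)\leq\omega_N(\delta)\leq10N^3\,\theta_f(\delta).
\]
\end{theorem}
\begin{proof}
The middle inequality was observed in Section~2.

For the last one, take $\gamma>0$ and positive marginals at distance at most $\delta$.
Let $\Gamma$ be a cycle of weight $h$ in a decomposition of $P'-P$.
Let $2r$ be the least of the masses $x_i,x'_i,y_j,y'_j$ of the rows and columns visited by $\Gamma$.
Then $|f'(a'_e)-f'(a_e)|\leq2B_f(r,\delta)$ on $\Gamma$.
As $\Gamma$ has at most $2N$ entries, Lemma~\ref{cycle} gives
\[
|f'(p'_e)-f'(p_e)|\leq4NB_f(r,\delta)\qquad\text{for }e\in\Gamma.
\]
The row or column realizing $2r$ contains two entries $e_+,e_-\in\Gamma$
at which $P'-P$ has opposite signs.
Put $\xi_e:=\min\{p_e,p'_e\}$.
Both $p_{e_+}+p_{e_-}$ and $p'_{e_+}+p'_{e_-}$ are at least $\xi_{e_+}+\xi_{e_-}+h$,
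and one of them is at most $2r$.
Hence $\xi_e+h/2\leq r$ for some $e\in\{e_+,e_-\}$.
Applying \eqref{split} to $[\xi_e,\xi_e+h/2]$, we get $h\leq8N\theta_f(\delta)$.
Summing over the paths and the cycles, we obtain
\[
\|P'-P\|_\infty\leq\delta+8N^3\theta_f(\delta)\leq10N^3\theta_f(\delta).
\]

We turn to the first inequality.
Write $\omega:=\omega^0_{C_\ast}$ and fix an integer $k$ with $24M/m<k\leq25M/m$.
Given $h,r$ as in the definition of $\theta_f(\delta)$, we show that $h\leq4k\,\omega(\delta)$.
If $\delta\geq1/128$, this follows from \eqref{basic} and $h\leq 1/2$.
If $r\geq1/32$, it follows from \eqref{basic} and
\[
mh/2\leq f'(r)-f'(r-h/2)\leq B_f(r,\delta)\leq M\delta.
\]
So assume $\delta<1/128$ and $r<1/32$.

Let $\beta$ be the maximum defining $B_f(r,\delta)$, taken only over the triples with $s',t\leq1/8$.
The triple $(s,s',t)=(1/8-\delta,1/8,1/8)$ gives $\beta\geq m\delta/8$. We claim that
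\begin{equation}\label{small}
B_f(r,\delta)\leq8(M/m)\beta.
\end{equation}
Take any triple in the definition of $B_f(r,\delta)$.
If $s't>1/64$, then $st>1/128$ and its value is at most $M\delta$.
If $s't\leq1/64$ and $t>1/8$, the triple $(8ts,8ts',1/8)$ has the same value,
and dividing $[8ts,8ts']$ into eight equal parts bounds this value by $8\beta$.
If $s't\leq1/64$ and $s'>1/8$, the triple $(s/(8s'),1/8,8s't)$ has the same value and competes for $\beta$.
All remaining triples compete for $\beta$, and \eqref{small} follows.

Now let $(s,s',t)$ attain $\beta$, and put $\eta:=h/(2k)$.
By \eqref{small}, one of the $k$ equal parts of $[r-h,r]$, say $[\rho-\eta,\rho+\eta]$, satisfies
\begin{equation}\label{flat}
f'(\rho+\eta)-f'(\rho-\eta)<\beta/3.
\end{equation}
If $\eta\leq\delta$, we are done by \eqref{basic}. Otherwise, set $u:=\rho/s$.
Then $2\rho<\min\{s,t,u\}$, $u<1/2$ and $\rho=su\leq s'u\leq\rho+\eta$, so that
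\begin{equation}\label{flat2}
f'(s'u)-f'(su)<\beta/3.
\end{equation}
For $\sigma\in\{s,s'\}$, consider
\[
\Pi^\sigma:=\begin{pmatrix}
\rho&\rho&\sigma-2\rho&0\\
\rho&\rho&s-2\rho&0\\
t-2\rho&0&0&0\\
0&u-2\rho&0&1-\sigma-s-t-u+4\rho
\end{pmatrix}.
\]
Its entries are nonnegative and add up to $1$.
Let $(x,y)$ and $(x',y')$ be the marginals of $\Pi^s$ and $\Pi^{s'}$.
Their distance is $2(s'-s)\leq2\delta$.
Since $\langle C_\ast,\Pi^\sigma\rangle=0$,
the couplings of least cost are those supported on the zero entries of $C_\ast$,
and they all have the same last two rows as $\Pi^\sigma$.
For $\sigma=s$, exchanging the first two rows preserves this set of couplings and the divergence.
By uniqueness, $P^0_{C_\ast}(x,y)=\Pi^s$.

Suppose that $P':=P^0_{C_\ast}(x',y')$ satisfies $\|P'-\Pi^s\|_\infty<\eta$.
Then its entries on $\{1,2\}^2$ lie in $(\rho-\eta,\rho+\eta)$.
They can be varied in both directions around this rectangle at no cost, whence
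\[
f'(p'_{11})-f'(p'_{21})+f'(p'_{22})-f'(p'_{12})
=\big(f'(s't)-f'(st)\big)-\big(f'(s'u)-f'(su)\big).
\]
The left-hand side is less than $2\beta/3$ by \eqref{flat},
while the right-hand side exceeds $2\beta/3$ by \eqref{flat2}.
This contradiction gives $\eta\leq\omega(2\delta)\leq2\omega(\delta)$, as required.
\end{proof}

\begin{remark}
Proposition~\ref{known}(1) implies
$\liminf_{\gamma\downarrow0}\omega^\gamma_{C_\ast}(\delta)\geq\omega^0_{C_\ast}(\delta)$.
The lower bound therefore applies to any estimate that is uniform in small positive $\gamma$.
\end{remark}

We next ask which moduli are valid for a whole class of generators.
The functions in (1) below satisfy \cite[Assumption~1.3]{MST},
under which the transport cost of $P^\gamma_C(x,y)$ converges at least exponentially fast in $1/\gamma$.

\begin{theorem}\label{slow}
Let $\kappa:(0,1]\to(0,\infty)$. All limits are taken as $\delta\downarrow0$.
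\begin{enumerate}
\item If $\kappa(\delta)\to0$, then there is an admissible $f\in C^\infty((0,1])$,
with $f'(0)=-\infty$ and $rf''(r)$ nondecreasing, such that
$\limsup\omega^0_{C_\ast}(\delta)/\kappa(\delta)=\infty$.
\item If $f$ is admissible and $f'$ is concave, then $\omega_N(\delta)=o(\delta^{1/4})$ for each $N$.
\item If $\kappa(\delta)=o(\delta^{1/4})$, then there is an admissible $f$,
with $f'(0)=-\infty$ and $f''$ completely monotone, in particular with $f'$ concave, such that
$\limsup\omega^0_{C_\ast}(\delta)/\kappa(\delta)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, it suffices to prove the assertions for $\theta_f$.

(1) Start from $r_1:=1/4$ and $\delta_0:=1$.
Inductively, choose $\delta_k\in(0,\delta_{k-1}/2]$ with $\kappa(\delta_k)\leq r_k/k$,
and put $r_{k+1}:=\frac12r_ke^{-1/\delta_k}$.
Let $\psi$ be smooth and nondecreasing on $(0,1]$,
equal to $1$ on $[1/2,1]$ and to $\delta_k$ on $[2r_{k+1},r_k]$.
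Take $f''(r):=\psi(r)/r$.
As $f''(r)\leq1/r$, the function $f$ extends continuously to $0$.
Each interval $[2r_{k+1},r_k]$ contributes $1$ to $\int_0^1f''$, so $f'(0)=-\infty$. Finally,
\[
f'(r_k)-f'(r_k/2)=\delta_k\log2\leq f'(1)-f'(1-\delta_k)\leq B_f(r_k,\delta_k).
\]
Hence $\theta_f(\delta_k)\geq r_k/2\geq k\kappa(\delta_k)/2$.

(2) Since $f''$ is nonincreasing,
\[
g(a):=a^2f''(a)\leq2a\big(f'(a)-f'(a/2)\big)\to0\qquad\text{as }a\downarrow0.
\]
Thus $G(h):=\sup_{a\leq h}g(a)+h\sup_{a\leq1}g(a)$ is bounded, nondecreasing and tends to $0$ with $h$.
For $s,t\in[2h,1]$, distinguishing $st\leq h$ from $st>h$, we find
\[
tf''(st)=\frac{g(st)}{s^2t}\leq h^{-3}G(h).
\]
For $h,r$ as in the definition of $\theta_f(\delta)$, it follows that
\[
f''(1)h\leq B_f(r,\delta)\leq B_f(h,\delta)\leq\delta h^{-3}G(h).
\]
So $f''(1)\theta_f(\delta)^4\leq\delta\,G(\theta_f(\delta))$.
This gives first $\theta_f(\delta)\to0$, and then $\theta_f(\delta)=o(\delta^{1/4})$.

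(3) Put $r_0:=1/2$. Given $r_1,\dots,r_{k-1}$, set $M_k:=76+\sum_{1\leq l<k}r_l^{-4}$.
Choose $r_k\in(0,r_{k-1}/2]$ so small that $\delta_k:=2^ke^6M_kr_k^4$ satisfies
$\delta_k\leq r_k$ and $\kappa(\delta_k)\leq r_k/k$. The function
\[
f''(a):=\sum_{l=1}^\infty2^{-l}r_l^{-4}\exp(-a/r_l^2)
\]
is completely monotone on $(0,\infty)$.
Since $\int_0^1af''(a)\,da\leq1$ and $\int_0^1f''(a)\,da=\infty$,
it defines an admissible $f$ with $f'(0)=-\infty$.
For $a\geq r_k/2$ and $l\geq k$, we have
$r_l^{-4}\exp(-a/r_l^2)\leq r_l^{-4}\exp(-1/(2r_l))\leq(8/e)^4<76$.
Hence $f''\leq M_k$ on $[r_k/2,1]$.
The triple $(2r_k,2r_k+\delta_k,2r_k)$ now gives
\[
B_f(r_k,\delta_k)\geq2r_k\delta_kf''(6r_k^2)\geq2M_kr_k\geq f'(r_k)-f'(r_k/2).
\]
Again $\theta_f(\delta_k)\geq r_k/2\geq k\kappa(\delta_k)/2$.
\end{proof}

\section{Lipschitz continuity}
We make no claim that the factor $N^3$ in Theorem~\ref{main} is optimal.
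When the modulus is linear, the dependence on $N$ disappears altogether.

\begin{theorem}\label{lip}
For an admissible $f$, the following are equivalent.
\begin{enumerate}
\item The map $P^0_{C_\ast}$ is Lipschitz on $\mathcal{P}_4\times\mathcal{P}_4$.
\item Condition \eqref{L} holds for some $K$.
\item There is $L$ such that $\omega_N(\delta)\leq L\delta$ for all $N\geq2$ and $\delta>0$.
\end{enumerate}
Under {\rm(2)}, one can take $L=4K-1$.
\end{theorem}
\begin{proof}
Clearly (3) implies (1).

Assume (1). By Theorem~\ref{main}, there is $L$ with $\theta_f(\delta)<L\delta$ on $(0,1]$.
For $2r\leq s<1$, $2r\leq t\leq1$ and small $\delta$, this forces
\[
f'(r)-f'(r-L\delta)>B_f(r,\delta)\geq f'((s+\delta)t)-f'(st).
\]
Dividing by $\delta$ and letting $\delta\downarrow0$, we get $tf''(st)\leq Lf''(r)$,
which extends to $s=1$ by continuity.
Put $\psi(r):=rf''(r)$. The cases $t=1$ and $s=2r$ read
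\[
rf''(a)\leq L\psi(r)\quad(2r\leq a\leq1),
\qquad
\psi(a)\leq2L\psi(r)\quad(4r^2\leq a\leq2r).
\]
Let $r\leq1/8$. These two bounds give \eqref{L} for $a\geq r$.
For $r^2\leq a\leq r$, two applications of the second bound give
$\psi(a)\leq2L\psi(r/2)\leq4L^2\psi(r)$.
The pairs $(r,a)$ with $r\geq1/8$ form a compact subset of $(0,1]^2$, so (2) follows.

Assume (2). Taking $a=r$ shows that $K\geq1$.
In \eqref{mvt}, we have $\xi_{ij}^2\leq\bar a_{ij}:=\max\{a_{ij},a'_{ij}\}$.
Therefore, as $x'\to x$,
\[
\frac{f''(\zeta_{ij})}{f''(\xi_{ij})}
=(1+o(1))\frac{f''(\bar a_{ij})}{f''(\xi_{ij})}
\leq(K+o(1))\Big(1+\frac{p_{ij}}{x_iy_j}\Big).
\]
Multiplying by $y_j$ and summing, we obtain $J_i\leq(2K+o(1))\delta_i$ for every $\gamma>0$.
Lemma~\ref{reduce}(2) gives (3).
\end{proof}

Theorem~\ref{slow}(1) shows that fast convergence in $\gamma$ implies no modulus in the marginals.
In the opposite direction, Lipschitz continuity does force fast convergence.

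\begin{corollary}
Let $f$ be admissible and satisfy \eqref{L}, and put $A:=1+\log_2K$.
For any $C,x,y$, there is $c>0$ such that, for all small $\gamma>0$,
\[
\langle C,P^\gamma_C(x,y)-P^0_C(x,y)\rangle\leq\exp\big(-c\,\gamma^{-1/A}\big).
\]
\end{corollary}
\begin{proof}
Iterating \eqref{L} gives $af''(a)\leq K^nf''(1/2)$ for $2^{-2^n}\leq a\leq1/2$.
By integration, $f'(1)-f'(h)\leq K'(\log(e/h))^A$ on $(0,1]$ for some $K'$.
The flow $P^\gamma_C(x,y)-P^0_C(x,y)$ is a sum of at most $N^2$ weighted cycles,
on whose entries $x_iy_j>0$.
Let $S$ be the sign matrix of one of them and $h$ its weight.
The entries of $P^\gamma_C(x,y)$ are at least $h$ where $S$ equals $1$.
Minimality in the feasible direction $-S$ thus yields
\[
\langle C,S\rangle\leq\gamma N\big(f'(1)-f'(h)\big)+O(\gamma).
\]
There are finitely many sign matrices.
Hence there is $c'>0$ such that, for small $\gamma$,
every cycle with $\langle C,S\rangle>0$ has weight at most $\exp(-c'\gamma^{-1/A})$.
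Summing over the cycles proves the assertion.
\end{proof}

\section{Power functions}
In this section $f''(r)=r^{q-2}$ with $q>0$.
The values $q=1$ and $q=2$ give the Kullback--Leibler divergence and half the squared Euclidean distance.
For $q<1$, we put $b:=1-q$ and normalize $f'(r)=-r^{-b}/b$.
In that range we first need a bound on the density of the minimizer that does not involve $N$.

\begin{lemma}\label{density}
Let $0<q<1$. There is $K_q$, depending only on $q$, such that
\[
\Big(\frac{p_{ij}}{x_iy_j}\Big)^{b}\leq K_q\,\gamma^{-1/2}
\]
for all $i,j$, whenever $\gamma\in(0,1]$, $\|C\|_\infty\leq1$ and $x,y$ are positive.
\end{lemma}
\begin{proof}
Put $\varepsilon:=1/\gamma$ and
\[
u_{kl}:=a_{kl}^{-b}-p_{kl}^{-b},\qquad v_{kl}:=a_{kl}^bu_{kl}=1-(a_{kl}/p_{kl})^b<1.
\]
By Proposition~\ref{known}(2), we can assign a \emph{level} $\alpha_k$ to each row
and a level $\beta_l$ to each column so that
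\[
|u_{kl}-(\alpha_k-\beta_l)|\leq\varepsilon.
\]
If $v_{ij}<1/2$, then $(p_{ij}/a_{ij})^b<2$. Assume $v_{ij}\geq1/2$.
We shall show that $U:=\alpha_i-\beta_j<K\varepsilon$ for some $K\geq48$ depending only on $q$.
This suffices, since $p_{ij}^2\leq a_{ij}$ then gives
\[
(p_{ij}/a_{ij})^{2b}\leq a_{ij}^{-b}\leq2u_{ij}\leq2(K+1)\varepsilon.
\]

Suppose that $U\geq K\varepsilon$, and translate the levels so that $\alpha_i=U/2=-\beta_j$.
Call a row or a column \emph{central} if its level lies in one of the eleven intervals
\[
I_n:=[(2n-1)\varepsilon,(2n+1)\varepsilon),\qquad |n|\leq5.
\]
For a central row $k$ and a central column $l$, we have $u_{kj},u_{il}\geq U/4$, while $u_{ij}\leq2U$.
From $v_{kj},v_{il}<1$ and $v_{ij}\geq1/2$, we deduce
\[
a_{kl}^b=\frac{a_{kj}^b\,a_{il}^b}{a_{ij}^b}\leq\frac{64}{U},
\qquad |v_{kl}|\leq\frac{64\cdot23}{K}.
\]
Now $p_{kl}-a_{kl}=a_{kl}((1-v_{kl})^{-1/b}-1)$.
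If $K$ is large enough in terms of $b$, all central pairs therefore satisfy
\begin{equation}\label{linear}
b(p_{kl}-a_{kl})=\lambda_{kl}\,x_k^{1+b}y_l^{1+b}u_{kl}\qquad\text{with }\lambda_{kl}\in[1/2,2].
\end{equation}

For $|n|\leq5$, let $X_n$ be the sum of $x_k^{1+b}$ over the rows with level in $I_n$,
and define $Y_n$ likewise for the columns.
Let $n_1$ maximize $X_n$ and let $n_2$ maximize $Y_n$.
Among the eleven indices, choose $n$ with $|n-n_1|\geq3$ and $|n-n_2|\geq3$, and put $\tau:=2n\varepsilon$.
The intervals $I_{n_1},I_{n_2}$ are at distance at least $5\varepsilon$ from $\tau$.
As $P$ and $x\otimes y$ have the same marginals, the numbers
\[
T_{kl}:=b\big(\mathbf{1}_{\{\alpha_k\geq\tau\}}-\mathbf{1}_{\{\beta_l\geq\tau\}}\big)(p_{kl}-a_{kl}),
\qquad1\leq k,l\leq N,
\]
add up to $0$.
Call a pair $(k,l)$ \emph{separated} if the two indicators differ; the other pairs have $T_{kl}=0$.
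For a separated pair, $T_{kl}$ has the sign of $\sgn(\alpha_k-\beta_l)u_{kl}$,
and this number is at least $|\alpha_k-\beta_l|-\varepsilon$.
Together with \eqref{linear}, this shows the following.
\begin{itemize}
\item The pair $(i,j)$, which is not central, has $T_{ij}>0$.
\item If $T_{kl}<0$, then $(k,l)$ is separated, both levels lie in $I_n$,
and $T_{kl}\geq-2\varepsilon x_k^{1+b}y_l^{1+b}$.
\item A separated central pair with $|\alpha_k-\beta_l|\geq5\varepsilon$
has $T_{kl}\geq2\varepsilon x_k^{1+b}y_l^{1+b}$.
\end{itemize}

If $I_{n_1}$ and $I_{n_2}$ lie on opposite sides of $\tau$,
the pairs with levels in $I_{n_1}\times I_{n_2}$ contribute at least $2\varepsilon X_{n_1}Y_{n_2}$,
and the negative terms contribute at least $-2\varepsilon X_nY_n$.
If they lie on the same side, let $X',Y'$ be the parts of $X_n,Y_n$ coming from levels on the other side.
The negative terms then contribute at least $-2\varepsilon(X'Y_n+X_nY')$.
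Pairing the rows counted in $X'$ with the columns counted in $Y_{n_2}$,
and the rows counted in $X_{n_1}$ with the columns counted in $Y'$,
contributes at least $2\varepsilon(X'Y_{n_2}+X_{n_1}Y')$.
In both cases $\sum_{k,l}T_{kl}\geq T_{ij}>0$, a contradiction.
\end{proof}

For $q=1$, the base point affects \eqref{problem} only through an additive constant.
That case of the next theorem belongs to the classical sensitivity theory
of network flows with a fixed separable convex cost (cf.~\cite{GV}), and we do not claim it as new.

\begin{theorem}\label{power}
Let $f''(r)=r^{q-2}$ with $q>0$, and let $\Omega_q$ be as in \eqref{law}.
There is $A_q\geq1$, depending only on $q$, such that
\[
A_q^{-1}\,\Omega_q(N,\gamma,\delta)\leq\omega_N^\gamma(\delta)\leq A_q\,\Omega_q(N,\gamma,\delta)
\qquad\text{for }N\geq3\text{ and }\gamma,\delta\in(0,1].
\]
If $1\leq q\leq2$, then $\omega^\gamma_C(\delta)=\delta$
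for all $N\geq2$, $C\in M_N(\mathbb{R})$, $\gamma\geq0$ and $\delta\in(0,1]$.
\end{theorem}
\begin{proof}
For $q\leq2$, it follows from \eqref{mvt} that, as $x'\to x$,
\begin{equation}\label{W}
J_i\leq(W_i+o(1))\delta_i,\qquad W_i:=\sum_jy_j\Big(\frac{p_{ij}}{x_iy_j}\Big)^{2-q},
\end{equation}
where $0^0:=1$.

\smallskip\noindent
\emph{The case $1\leq q\leq2$.}
Jensen's inequality gives $W_i\leq1$.
By Lemma~\ref{reduce}(2) and \eqref{basic},
$\delta\leq\omega_C^\gamma(\delta)\leq\omega_N(\delta)\leq\delta$.

\smallskip\noindent
\emph{The case $q>2$.}
Normalize $f'(r)=r^{q-1}/(q-1)$.
Let $y'=y$ and $\bar x_i:=\max\{x_i,x'_i\}$. By \eqref{driven}, a driven entry satisfies
\[
|p'_{ij}-p_{ij}|^{q-1}\leq\big|(p'_{ij})^{q-1}-p_{ij}^{q-1}\big|
\leq(q-1)\,y_j^{q-1}\,\bar x_i^{\,q-2}\,\delta_i.
\]
Since $\sum_i\bar x_i\leq2$ and $\sum_i\delta_i=2d$, H\"older's inequality yields
\[
\sum_iJ_i\leq2\big((q-1)d\big)^{1/(q-1)}\leq3d^{1/(q-1)}.
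\]
Applying Lemma~\ref{reduce}(1) to each marginal in turn, we get $\omega_N(\delta)\leq8\delta^{1/(q-1)}$.

For the lower bound, we may take $N=3$. For $h\in(0,1/32]$, let
\[
Q:=\begin{pmatrix}
h&h&\frac18-2h\\[2pt] h&h&\frac18-2h\\[2pt] \frac14-2h&\frac18-2h&\frac38+4h
\end{pmatrix}.
\]
Its marginals are $x=(\frac18,\frac18,\frac34)$ and $y=(\frac14,\frac18,\frac58)$.
The matrix $C$ of Lemma~\ref{realize} has $\|C\|_\infty\leq1$, because $0\leq f'\leq1$.
Take $x':=x+\frac\delta2(1,0,-1)$ and $y':=y$. On the rectangle $\{1,2\}^2$,
\[
\square\big(f'(a')-f'(a)\big)
=(4^{1-q}-8^{1-q})\big(f'(\tfrac18+\tfrac\delta2)-f'(\tfrac18)\big)\geq c\,\delta
\]
with $c=c(q)>0$.
Choose $h=c'\delta^{1/(q-1)}$, where $c'=c'(q)\in(0,1/32]$ is so small that $2f'(2h)<c\,\delta$.
If $\|P'-P\|_\infty<h$, then the entries of $P'$ on the rectangle lie in $(0,2h)$,
so $\square(f'(p')-f'(p))\leq2f'(2h)$.
This contradicts Lemma~\ref{realize}. Thus $\omega^\gamma_N(\delta)\geq h$.

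\smallskip\noindent
\emph{The case $0<q<1$, upper bound.}
Trivially $\omega_N^\gamma\leq1$. By Lemma~\ref{density},
\[
W_i=\sum_j\frac{p_{ij}}{x_i}\Big(\frac{p_{ij}}{x_iy_j}\Big)^b\leq K_q\gamma^{-1/2},
\]
where we may assume $K_q\geq1$.
So \eqref{W} and Lemma~\ref{reduce}(2) give $\omega^\gamma_N(\delta)\leq2K_q\gamma^{-1/2}\delta$.

For the third term of the minimum, let $y'=y$ and fix $i$.
The definition of $J_i$ is symmetric in $x$ and $x'$, so we may assume $x'_i=x_i+\delta_i$.
For a driven entry, \eqref{driven} and the monotonicity of $f''$ give
\[
(p'_{ij}-p_{ij})(p'_{ij})^{-1-b}\leq y_j^{-b}x_i^{-1-b}\delta_i.
\]
As $p'_{ij}\leq y_j$, we obtain $p'_{ij}-p_{ij}\leq p'_{ij}\min\{1,x_i^{-1-b}\delta_i\}$.
Summation over $j$ leads to
\[
J_i\leq\delta_i+\min\{x_i,\,x_i^{-b}\delta_i\}\leq2\delta_i^{1/(1+b)}.
\]
By concavity, $\sum_iJ_i\leq4N(d/N)^{1/(1+b)}$.
Applying Lemma~\ref{reduce}(1) to each marginal, we conclude that
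$\omega_N(\delta)\leq10N(\delta/N)^{1/(2-q)}$.

\smallskip\noindent
\emph{The case $0<q<1$, lower bound.}
We use many light points whose effects accumulate in a single entry.
Put $K:=60/b$, $s_0:=(16K)^{-1/b}$ and
\[
s:=\max\big\{(\delta/N)^{1/(1+b)},\ (2\gamma/b)^{1/(2b)}\big\}.
\]
Then
\begin{equation}\label{choice}
Ns\geq\delta s^{-b}=\min\big\{N(\delta/N)^{1/(1+b)},\ (b/2)^{1/2}\gamma^{-1/2}\delta\big\}.
\end{equation}
It is enough to bound $\omega^\gamma_N(\delta)$ from below by $\min\{1,\delta s^{-b}\}$
times a constant depending on $q$.
For $s>s_0$ this follows from \eqref{basic}, so assume $s\leq s_0$. Set
\[
n:=\min\{N-1,\lfloor1/(4s)\rfloor\},\qquad \ell:=n+1,\qquad s':=s+Ks^{1+b}\leq\tfrac{17}{16}s,
\]
and consider in $\mathcal{P}_\ell$ the marginals
\[
x=y:=(s,\dots,s,1-ns),\qquad x'=y':=(s',\dots,s',1-ns').
\]
Their distance is $\delta_\ast:=2Kns^{1+b}$.
Apply Lemma~\ref{realize} to $Q:=\frac12(x\otimes x+\operatorname{diag}x)$.
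All entries of $Q$ and $x\otimes x$ are at least $s^2/2$, and $f'<0$.
Hence $\|C\|_\infty\leq\gamma|f'(s^2/2)|\leq2\gamma s^{-2b}/b\leq1$.

Suppose that $|p'_{\ell\ell}-p_{\ell\ell}|\leq ns/16$.
By uniqueness, $P'$ is invariant under transposition
and under simultaneous permutations of the first $n$ rows and columns. Therefore
\[
p'_{1\ell}=p'_{\ell1}=\frac{1-ns'-p'_{\ell\ell}}{n}\geq p_{1\ell}-\frac s8\geq\frac s4.
\]
At the positions $(1,\ell),(\ell,1),(\ell,\ell)$, the four matrices
$P$, $P'$, $x\otimes y$, $x'\otimes y'$ thus have entries at least $s/4$.
Also $p_{11}\geq s/4$ and $f'(p'_{11})<0$.
As $P'$ is positive, Lemma~\ref{realize} applies to the rectangle $\{1,\ell\}^2$.
It expresses $f'(s'^2)-f'(s^2)$ as a sum of seven differences, each at most $|f'(s/4)|$, so that
\[
f'(s'^2)-f'(s^2)\leq7|f'(s/4)|\leq28s^{-b}/b.
\]
On the other hand, $s'^2\leq2s^2$ gives
\[
f'(s'^2)-f'(s^2)\geq2Ks^{2+b}(2s^2)^{-1-b}\geq30s^{-b}/b.
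\]
This contradiction proves $\omega^\gamma_N(\delta_\ast)\geq ns/16$. By \eqref{basic},
\[
\omega^\gamma_N(\delta)\geq\frac{\omega^\gamma_N(\delta_\ast)}{\lceil\delta_\ast/\delta\rceil}
\geq\min\Big\{\frac{ns}{32},\ \frac{\delta s^{-b}}{64K}\Big\}.
\]
Since $ns\geq\min\{Ns/2,1/8\}$, the required bound follows from \eqref{choice}.
\end{proof}

\begin{remark}
For $0<q<1$, Theorem~\ref{power} gives a Lipschitz estimate free of $N$
when $\gamma\in(0,1]$ is fixed and $\|C\|_\infty\leq1$,
and a H\"older estimate free of $\gamma$ when $N$ is fixed.
No modulus is free of both, because $\sup_N\omega_N(\delta)\geq A_q^{-1}$ for every $\delta\in(0,1]$.
For $q>2$, a H\"older estimate free of both holds,
but Lipschitz continuity, uniformly over $\|C\|_\infty\leq1$, already fails for $N=3$ and $\gamma=1$.
\end{remark}

\end{document}
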